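# Logarithmic obstructions to the diagonalization of reduced Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a $d$-dimensional cube with mesh size $1/n$, one unitary transform diagonalizes all banded Toeplitz matrices up to corrections of rank $O(n^{d-1})$, the number of boundary nodes. The theory of reduced GLT sequences treats general domains by discarding corrections of rank $o(n^d)$. We show that this error cannot in general be brought down to the boundary order, whichever unitary transform is used. On a Lipschitz domain in dimension $d\ge2$ whose outer normals are not symmetrically distributed, such as a triangle, the optimal rank has order $n^{d-1}\log n$. On a centrally symmetric convex planar domain with a curved $C^2$ boundary arc, such as a disc, it has order $n\log\log n$. For convex planar domains that are non-symmetric or have such an arc, we also prove weaker, still superlinear, lower bounds in trace norm for all transforms of bounded condition number.

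---

Discretizing a constant-coefficient differential operator on a cube, with mesh size $1/n$, produces a banded multilevel Toeplitz matrix. Changing $O(n^{d-1})$ of its rows makes it circulant. A single unitary matrix therefore diagonalizes all such discretizations up to a correction of boundary size. This fact underlies circulant preconditioning and much of the theory of generalized locally Toeplitz (GLT) sequences.

Barbarino [1] extended the GLT theory to Peano–Jordan measurable domains $\Omega$ by deleting the rows and columns of the nodes outside $\Omega$. Modulo zero-distributed sequences, the resulting *reduced GLT* sequences form a commutative algebra, isomorphic to the measurable functions on $\Omega\times[-\pi,\pi]^d$. The shape of $\Omega$ plays no role, because ranks $o(n^d)$ are neglected.

On a Lipschitz domain, the commutators of banded reduced Toeplitz matrices have rank $O(n^{d-1})$. One may then hope that some orthonormal basis adapted to $\Omega$ diagonalizes them with corrections of that order. We prove that this is false, and that the optimal order depends on the shape.

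Let $\rho$ be the least rank of the corrections that allow one unitary matrix to diagonalize the reduced Toeplitz matrices with symbols $e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_d}$. Let $\rho_c$ be the same quantity for $\cos\theta_1,\dots,\cos\theta_d$. They correspond to convection–diffusion problems and to diffusion along the axes. In the plane we obtain the following orders. The terms *balanced* and *curved* are defined in Section 1.

| Domain | Example | $\rho$ | $\rho_c$ |
|---|---|---|---|
| balanced polygon | square, L shape | $\asymp n$ | $O(n)$ |
| unbalanced polygon | triangle | $\asymp n\log n$ | $O(n)$ |
| convex, curved, centrally symmetric | disc | $\asymp n\log\log n$ | $\asymp n\log\log n$ |
| convex, curved, not centrally symmetric | half-disc | $\asymp n\log n$ | $\asymp n\log\log n$ |

The upper bounds come from elementary dissections. The contribution is in the lower bounds, where the basis is arbitrary and need not have any geometric origin.

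The closest results in numerical linear algebra are those of Serra-Capizzano and Tyrtyshnikov [2, 3]. They give lower bounds of order $n^{d-1}$ on cubes, where that order is attained. Birkhoff and Varga [4] showed that exact commutativity of the directional difference matrices essentially forces a rectangle. Elek and Grabowski [5] proved that unitary or Hermitian matrices with commutators of small rank are near commuting matrices, without requiring the latter to be normal.

Asymmetry and curvature are known obstructions in two exact problems. They prevent finite dissections into a square by translations [6, 7]. They also prevent orthogonal bases of exponentials [8–11], and Wan [12] and Ortega-Cerdà [13] recently excluded Riesz bases of exponentials on triangles and discs. On a grid, a basis of exponentials gives corrections confined to the boundary rows, whereas our corrections may be located anywhere.

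Two ideas are borrowed. Summing the increments of a monotone quantity over scales is the principle of quantitative differentiation, as in [14]. Identity (4) below is a finite analogue of the weak tiling of Lev and Matolcsi [11].

Sections 1 and 2 contain the definitions and the basic rank inequalities. Sections 3 and 4 give the lower bounds caused by asymmetry and by curvature, and Section 5 matches them. Section 6 treats non-unitary transforms and errors of small norm. Section 7 applies the results to the Shortley–Weller scheme, and Section 8 lists what remains open.

## 1. Reduced Toeplitz Matrices

### 1.1 Notation

Throughout, $d\ge2$, the set $\Omega\subseteq[0,1]^d$ is nonempty and open with Lipschitz boundary, and $n$ is large. Constants may depend on $\Omega$. We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Frobenius norms.

For a finite set $F\subset\mathbb Z^d$, let $\partial F$ be the set of its points with a nearest neighbour outside $F$. Let $\iota:\mathbb C^F\to\ell^2(\mathbb Z^d)$ be extension by zero, and let $V^p$ be translation by $p\in\mathbb Z^d$. The reduced Toeplitz matrix of a function $f$ with Fourier coefficients $f_k$ is $T^F(f)=[f_{x-y}]_{x,y\in F}$. In particular,
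$$S_j:=T^F(e^{\mathrm i\theta_j})=\iota^*V^{e_j}\iota,\qquad \Re S_j=T^F(\cos\theta_j),\qquad \Im S_j=T^F(\sin\theta_j).$$

The grid of $\Omega$ is $F_n=n\Omega\cap\mathbb Z^d$. The $t$-neighbourhood of $\partial(n\Omega)$ has volume $O(tn^{d-1})$ for $t=O(n)$. Hence $|\partial F_n|=O(n^{d-1})$.

Let $\sigma_\Omega$ be the image of the surface measure of $\partial\Omega$ under the outer normal $\nu$. We call $\Omega$ **balanced** if $\sigma_\Omega$ is invariant under $\nu\mapsto-\nu$. By Minkowski's uniqueness theorem, a convex domain is balanced exactly when it is centrally symmetric. A convex planar domain is **curved** if its boundary contains a $C^2$ arc that is not a segment.

### 1.2 Distance from Matrix Algebras

Let $\rho(A_1,\dots,A_k)$ be the minimum of $\max_j\operatorname{rk}(A_j-B_j)$ over commuting normal matrices $B_j$, that is, over matrices diagonalized by one unitary matrix. Set
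$$\rho(F)=\rho(S_1,\dots,S_d),\qquad \rho_c(F)=\rho(\Re S_1,\dots,\Re S_d)\le2\rho(F).$$
If $f$ is a trigonometric polynomial, $T^F(f)$ differs from a polynomial in the $S_j,S_j^*$ in $O_f(|\partial F|)$ columns. A basis realizing $\rho(F)$ thus serves every such $f$, with rank $O_f(\rho(F)+|\partial F|)$.

The function $\rho$ is unitarily invariant and subadditive on direct sums. It changes by at most $m$ under perturbations of rank $m$. If $F$ is partitioned into sets $F^{(i)}$, then $S_j$ and $\Re S_j$ differ from the corresponding direct sums in at most $\sum_i|\partial F^{(i)}|$ columns.

**Lemma 1.1.** *Compressing $A_1,\dots,A_k$ to a subspace of codimension $m$ changes $\rho$ by at most $2m$. In particular, adding or removing $m$ nodes changes $\rho(F)$ and $\rho_c(F)$ by at most $2m$.*

*Proof.* Let $H'$ be the subspace and $A_j'$ the compressions. One inequality follows from $\operatorname{rk}(A_j-A_j'\oplus0)\le2m$.

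For the other, take commuting normal $B_j$, and let $H''$ be spanned by all but $m$ vectors of a common orthonormal eigenbasis. Choose a unitary $w:H'\to H''$ fixing $H'\cap H''$ pointwise. It differs from the inclusion of $H'$ by rank at most $m$. The matrices $w^*B_jw$ are commuting and normal, and $\operatorname{rk}(A_j'-w^*B_jw)\le\operatorname{rk}(A_j-B_j)+2m$. ∎

The next lemma reduces lower bounds for $\rho_c$ to lower bounds for $\rho$.

**Lemma 1.2.** *Let $F\subset\mathbb Z^2$. Let $\widetilde F$ consist of the four images of $F$ under $x\mapsto(\pm x_1,\pm x_2)$, translated far apart. Then $\rho(\widetilde F)=O(\rho_c(F)+|\partial F|)$.*

*Proof.* Put $r=\rho_c(F)+|\partial F|$, and write $\approx$ for equality up to rank $O(r)$. The four matrices $\Re S_j,\Im S_j$ commute up to $\approx$, and $(\Im S_j)^2\approx I-(\Re S_j)^2$.

Choose commuting Hermitian $H_j\approx\Re S_j$. Since $\|\Re S_j\|<1$, interlacing shows that only $O(r)$ eigenvalues of $H_j$ lie outside $(-1,1)$. Replacing them by zero, we may assume $\|H_j\|<1$.

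We use the following doubling step. Let $\mathcal Y$ be a commuting Hermitian family containing a matrix $H$ with $\|H\|<1$. Let $X$ be Hermitian, with $X^2\approx I-H^2$ and $XY\approx YX$ for $Y\in\mathcal Y$.

Put $G=(I-H^2)^{1/2}$. Then $(XG^{-1})^*XG^{-1}\approx I$, so a unitary polar factor $Z$ of $XG^{-1}$ satisfies $Z\approx XG^{-1}$. Since $G$ commutes exactly with $\mathcal Y$, we have $ZY\approx YZ$. The unitary matrix
$$w=\frac12\begin{pmatrix}I&I\\I&-I\end{pmatrix}\begin{pmatrix}Z&0\\0&I\end{pmatrix}\begin{pmatrix}I&I\\I&-I\end{pmatrix}$$
therefore satisfies
$$w(G\oplus-G)w^*\approx X\oplus-X,\qquad w(Y\oplus Y)w^*\approx Y\oplus Y.$$
The left-hand sides form a new commuting Hermitian family.

Apply the step to $\{H_1,H_2\}$ with $X=\Im S_1$. Then apply it to the new family with $X=\Im S_2\oplus\Im S_2$. Reflecting $x_j$ changes the sign of $\Im S_j$ and preserves the other three matrices. We have thus approximated the real and imaginary parts of the shifts of $\widetilde F$ by commuting Hermitian matrices. ∎

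## 2. Translated Embeddings

**Lemma 2.1.** *There are commuting unitary matrices $U_1,\dots,U_d$ on $\mathbb C^F$ such that*
$$\operatorname{rk}(V^{e_j}\iota-\iota U_j)\le3(\rho(F)+|\partial F|).$$

*Proof.* Let $B_j$ realize $\rho(F)$, and put $r=\rho(F)+|\partial F|$. On a subspace of codimension at most $r$ we have $\iota B_j=V^{e_j}\iota$, so $B_j$ is isometric there. Being normal, $B_j$ has at most $r$ eigenvalues of modulus greater than one, and at most $r$ of modulus less than one. Replace them by $1$. ∎

Fix these matrices, write $U^p=U_1^{p_1}\cdots U_d^{p_d}$, and define
$$J_p=V^p\iota U^{-p}.$$
This is an isometry from $\mathbb C^F$ onto $\ell^2(F+p)$. For a nonempty finite set $A\subset\mathbb Z^d$, put
$$K(A)=\{x:\ J_px\text{ is independent of }p\in A\},\qquad R(A)=\operatorname{codim}K(A),$$
and abbreviate $R(v)=R(\{0,v\})$. Lemma 2.1 reads
$$R(e_j)\le3(\rho(F)+|\partial F|).\tag{1}$$

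**Lemma 2.2.** *The function $R$ is translation invariant. If $C\subseteq A\cup B$ and $D\subseteq A\cap B$ are nonempty, then*
$$R(C)+R(D)\le R(A)+R(B).$$
*In particular, $R(u+v)\le R(u)+R(v)$.*

*Proof.* Invariance follows from $J_{p+v}=V^vJ_pU^{-v}$. For the inequality, take codimensions in $K(C)\supseteq K(A)\cap K(B)$ and $K(D)\supseteq K(A)+K(B)$. ∎

## 3. Unbalanced Domains

### 3.1 Three Translates

For $a,b\in\mathbb Z^d$, let $M(a,b)$ be the set of points lying in at least two of $F$, $F+a$, $F+b$. Define
$$\mu(a,b)=\max\{0,\ |F|-|M(a,b)|\}.$$

**Lemma 3.1.** $\ 2R(\{0,a,b\})\le R(a)+R(b)+R(a-b)-\mu(a,b)$.

*Proof.* Denote the three isometries by $J^1,J^2,J^3$, with indices modulo 3, and let $K_i=\ker(J^{i+1}-J^{i+2})$. For $x_i\in K_i$, put $y_i=J^{i+1}x_i=J^{i+2}x_i$. Each $y_i$ is supported in $M(a,b)$.

Any two of the $x_i$ are sent to the corresponding $y_i$ by a common isometry. The two triples therefore have the same Gram matrix, and
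$$x_1+x_2+x_3=0\iff y_1+y_2+y_3=0.$$
Consequently the solutions form a space of dimension at least
$$\sum_i\dim K_i-\min\{|F|,|M(a,b)|\}=2|F|-R(a)-R(b)-R(a-b)+\mu(a,b).$$

For a solution,
$$J^ix_i=-J^i(x_{i+1}+x_{i+2})=-y_{i+1}-y_{i+2}=y_i.$$
Thus every $x_i$ lies in $K(\{0,a,b\})$. The dimension of the solution space is then at most $2|F|-2R(\{0,a,b\})$. ∎

The losses in this inequality accumulate over dyadic scales.

**Lemma 3.2.** *For all $a,b\in\mathbb Z^d$,*
$$\sum_{k\ge0}2^{-k-1}\mu(2^ka,2^kb)\le2R(a)+R(b).$$

*Proof.* Let $P=\{0,a,b,a+b\}$. Apply Lemma 3.1 to $\{0,a,b\}$ and to $\{a,b,a+b\}$, which is a translate of $\{0,-a,-b\}$. Both sets contain $\{a,b\}$, so Lemma 2.2 gives
$$R(P)\le R(a)+R(b)-\tfrac12\mu(a,b).\tag{2}$$

Let $P'=\{0,2a,b,2a+b\}$. Lemma 2.2, applied to $P,P+a$ and then to $P',P'+b$, yields
$$R(P')+R(b)\le2R(P),\qquad R(2P)+R(2a)\le2R(P').$$
Set $\Phi(a,b)=R(P)+R(a)$. These inequalities and (2) imply
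$$\Phi(2a,2b)\le4R(P)-2R(b)\le2\Phi(a,b)-\mu(a,b).$$
Iterate, using $\Phi\ge0$. Finally, $\Phi(a,b)\le2R(a)+R(b)$ by (2). ∎

### 3.2 The Lower Bound

**Lemma 3.3.** *If $\Omega$ is not balanced, there are $a,b\in\mathbb Z^d$ and $c,C>0$ such that, for $F=F_n$ and all integers $C\le t\le cn$,*
$$\mu(ta,tb)\ge c\,t\,n^{d-1}.$$

*Proof.* Let $\Omega_\tau$ be the set of points lying in at least two of $\Omega$, $\Omega+\tau a$, $\Omega+\tau b$. Near a boundary point, the three sets are Lipschitz subgraphs, and $\Omega_\tau$ is the subgraph of the median of the three functions. Rademacher's theorem, dominated convergence and a partition of unity give, as $\tau\downarrow0$,
$$\operatorname{vol}\Omega_\tau=\operatorname{vol}\Omega+\tau I(a,b)+o(\tau),\qquad I(a,b)=\int\operatorname{med}(0,a\cdot\nu,b\cdot\nu)\,d\sigma_\Omega .$$

Suppose that $I$ vanishes on $\mathbb R^d\times\mathbb R^d$. Let $\sigma$ be $\sigma_\Omega$ minus its antipodal image. Then
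$$I(a,b)=\int\min\{(a\cdot\nu)_+,(b\cdot\nu)_+\}\,d\sigma .$$
Fix $a\ne0$. Push $(a\cdot\nu)_+\sigma$ forward under $\nu\mapsto\nu/(a\cdot\nu)$, obtaining a finite signed measure $\sigma_a$ on the hyperplane $a\cdot z=1$. We have
$$\int\min\{1,(b\cdot z)_+\}\,d\sigma_a=0\qquad\text{for all }b.$$
Replacing $b$ by $kb$ and letting $k\to\infty$, we see that $\sigma_a$ vanishes on every open half-space of the hyperplane. The Cramér–Wold theorem gives $\sigma_a=0$. As $a$ is arbitrary, $\sigma=0$, contrary to the hypothesis.

The function $I$ is continuous and satisfies $I(ta,tb)=tI(a,b)$ for real $t$. Hence $I(a,b)<0$ for some integer vectors $a,b$.

The set $M(ta,tb)$ consists of the lattice points of $n\Omega_{t/n}$, whose boundary lies in three translates of $\partial(n\Omega)$. Therefore
$$|F_n|-|M(ta,tb)|=n^d(\operatorname{vol}\Omega-\operatorname{vol}\Omega_{t/n})+O(n^{d-1}),$$
and the claim follows. ∎

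**Theorem 3.1.** *If the Lipschitz domain $\Omega$ is not balanced, then $\rho(F_n)\ge c\,n^{d-1}\log n$.*

*Proof.* By Lemma 3.3, the sum in Lemma 3.2 has at least $\log_2n-O(1)$ terms of size at least $cn^{d-1}/2$. By (1) and subadditivity, $2R(a)+R(b)=O(\rho(F_n)+n^{d-1})$. ∎

## 4. Curved Domains

On a balanced domain $I(a,b)$ vanishes, and a different argument is needed. It rests on the fact that the upper and lower boundaries of a convex set bend in opposite directions.

### 4.1 Boundary Layers

Let $\Omega\subset\mathbb R^2$ be convex, and write $n\Omega=\{x:\alpha(x_1)<x_2<\beta(x_1)\}$, with $\alpha$ convex and $\beta$ concave. Let $F$ be either $F_n$ or $\widetilde F_n$. In the second case the copies are placed at distance at least $10n$, and $\alpha,\beta$ refer to the relevant copy.

Take positive integers $s,\ell,L$ with $\ell\le L=ms\le n$ and $m\in\mathbb N$. Put
$$w=Le_2,\qquad X^-=F\setminus(F+w),\qquad X^+=(F+w)\setminus F.$$
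We distinguish four types of lattice points $x$:

- those in $X^-$;
- those in $X^+$;
- those in $F\cap(F+w)$;
- those for which the segment $[x-w,x]$ misses the scaled domain.

A point of no type lies in a column where $\beta-\alpha\le L$. By concavity of $\beta-\alpha$ there are $O(L)$ such columns, so there are $O(L^2)$ such points.

Call $x$ *regular* if $x$ and $x\pm\ell e_1$ have the same type. Since $|F\triangle(F+\ell e_1)|=O(n\ell)$, all but $O(n\ell+L^2)$ points are regular.

For $x\in X^\pm$, the sequence $1_{F+jse_2}(x)$, $0\le j\le m$, changes value exactly once, say between $j(x)$ and $j(x)+1$. Then
$$0\le x_2-\alpha(x_1)-sj(x)\le s\ \text{ on }X^-,\qquad 0\le x_2-\beta(x_1)-sj(x)\le s\ \text{ on }X^+.\tag{3}$$
For the other two types the sequence is constant.

### 4.2 The Lower Bound

Consider the subspaces
$$\mathcal N(A)=\{y\in\ell^2(\mathbb Z^2):\ J_p^*y\text{ is independent of }p\in A\}.$$
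The space $\mathcal N(\{p,q\})$ has codimension $R(p-q)$. Moreover, for $y\in\mathcal N(A)$,
$$\sum_{x\in F+p}|y(x)|^2=\|J_p^*y\|^2\quad\text{is independent of }p\in A.\tag{4}$$

**Lemma 4.1.** *Let $0,w\in A$, and let $g=\sum_{p\in A}c_p1_{F+p}$ with real coefficients of sum zero. Suppose that, outside a finite set $\mathcal B$, we have $g\ge-2$ on $X^+$ and $g\ge0$ off $X^+\cup X^-$. Then*
$$|\{x\in X^-:g(x)>2\}|\le|\mathcal B|+\dim\big(\mathcal N(\{0,w\})/\mathcal N(A)\big).$$

*Proof.* By (4), each $y\in\mathcal N(\{0,w\})$ has the same norm on $X^-$ as on $X^+$.

We first show that restriction maps $\mathcal N(\{0,w\})$ onto $\mathbb C^{X^-}$. The elements supported in $F\cup(F+w)$ form a space of dimension at least $|F|+|X^-|-R(w)$. If such a $y$ vanishes on $X^-$, it also vanishes on $X^+$. Then $y=J_0z=J_wz$, where $z=J_0^*y=J_w^*y$. These $y$ form a space of dimension at most $|F|-R(w)$, and surjectivity follows.

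Choose a subspace of $\mathcal N(\{0,w\})$ that restricts bijectively to the vectors of $\mathbb C^{X^-}$ supported in $\{g>2\}$. If the asserted inequality fails, this subspace contains a nonzero $y\in\mathcal N(A)$ vanishing on $\mathcal B$. Then (4) gives the contradiction
$$0=\sum_xg(x)|y(x)|^2>2\sum_{X^-}|y|^2-2\sum_{X^+}|y|^2=0.\qquad∎$$

**Theorem 4.1.** *If $\Omega\subset\mathbb R^2$ is convex and curved, then $2\rho(F_n)\ge\rho_c(F_n)\ge c\,n\log\log n$.*

*Proof.* Take $F=\widetilde F_n$. By Lemma 1.2 and (1), it suffices to prove $\max_jR(e_j)\ge cn\log\log n$. We may assume $R(e_1)\le n\log n$.

Define
$$A=\{-\ell,0,\ell\}\times\{0,s,\dots,L\},\qquad h=\sum_{j=0}^{m-1}1_{F+jse_2},$$
$$g(x)=2h(x)-h(x-\ell e_1)-h(x+\ell e_1).$$
We have $h(x)=j(x)+1$ on $X^-$ and $h(x)=m-1-j(x)$ on $X^+$. At regular points, (3) gives
$$g(x)\ge\frac{\alpha(x_1+\ell)-2\alpha(x_1)+\alpha(x_1-\ell)}s-2\qquad\text{on }X^-.$$
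Likewise, concavity of $\beta$ gives $g\ge-2$ at regular points of $X^+$. At all other regular points $g=0$.

One of the four copies has $\alpha''\ge c/n$ and $\beta-\alpha\ge cn$ on an interval of length $cn$. If $\ell^2/(ns)$ is large and $L/n$ is small, it follows that $g>2$ at no fewer than $c'nL-O(n\ell+L^2)$ points of $X^-$.

Next we bound the codimension in Lemma 4.1. Let $E=\{-\ell,0,\ell\}\times\{0,L\}$. Passing from $\mathcal N(\{0,w\})$ to $\mathcal N(E)$ costs at most $4\ell R(e_1)$ dimensions. For each of the three columns of $A$, the space of the whole column has codimension at most $mR(se_2)-R(Le_2)$ in the space of its two endpoints. Lemma 4.1, with $\mathcal B$ the set of irregular points, gives
$$c'nL\le3L\left(\frac{R(se_2)}s-\frac{R(Le_2)}L\right)+4\ell R(e_1)+O(n\ell+L^2).\tag{5}$$

Let $2^q\le n<2^{q+1}$, and use the scales
$$(L,\ell,s)=2^q(\vartheta_k,\vartheta_k^2,\vartheta_k^5),\qquad\vartheta_k=2^{-5^k},\qquad5^{k+1}\le q.\tag{6}$$
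Here $\ell^2/(ns)\ge1/(2\vartheta_k)$. When $\vartheta_k\le(\log n)^{-2}$, the last two terms of (5) are $o(nL)$, so the expression in parentheses is at least $c'n/6$.

There are at least $c\log\log n$ consecutive such values of $k$. The scale $s$ at step $k$ is the scale $L$ at step $k+1$, so the inequalities telescope. Since $R(te_2)/t\le R(e_2)$, we obtain $R(e_2)\ge cn\log\log n$. ∎

## 5. Optimal Orders

For a bounded open set $T\subset\mathbb R^2$, write $F_T=T\cap\mathbb Z^2$.

**Lemma 5.1.** *Let $T$ be a triangle of perimeter $p$, and let $T'$ be a translate of $-T$. Then $\rho_c(F_T)=O(p+1)$. The direct sums of the shifts of $F_T$ and $F_{T'}$ have $\rho=O(p+1)$. The constants are absolute.*

*Proof.* Rounding the vertices changes $O(p+1)$ nodes. By Lemma 1.1 we may assume that $T$ has vertices $0,u,v\in\mathbb Z^2$ and that $T'=-T$. If the rounded triangle is degenerate, nothing remains to prove.

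Otherwise, $F_T\cup(-F_T)$ injects into the group $\mathbb Z^2/(\mathbb Zu+\mathbb Zv)$ and misses $O(p+1)$ of its elements. The translations of this group are commuting unitary matrices. Their compressions agree with the required direct sums outside the boundary columns, so Lemma 1.1 proves the second claim.

The real parts of the translations preserve the even functions. Among these, the vectors $(\delta_x+\delta_{-x})/\sqrt2$, $x\in F_T$, span a subspace of codimension $O(p+1)$. Compressing to it proves the first claim in the same way. ∎

**Lemma 5.2.** *If $\Omega\subset\mathbb R^2$ is convex, then $n\Omega$ contains $O(n)$ disjoint open triangles of total perimeter $O(n\log\log n)$ whose closures cover all but $O(n)$ points of $F_n$. If $\Omega$ is centrally symmetric, the family can be chosen symmetric.*

*Proof.* For every direction choose a support point of $n\overline\Omega$, symmetrically if the domain is symmetric. With $q$ as above, put $m_j=\min\{2^{2^{j+2}},2^q\}$. Let $D_j$ be the convex hull of the support points in the directions $2\pi i/m_j$.

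Triangulate $D_0$, from the centre in the symmetric case. Consider a side of $D_j$ of length $\lambda$. The part of $D_{j+1}$ beyond it lies under a polygonal graph with at most $m_{j+1}/m_j\le m_j$ edges and slopes $O(1/m_j)$. Its height is therefore $O(\lambda/m_j)$.

Drop perpendiculars from the vertices of this graph to the side, and cut each trapezoid along a diagonal. The resulting triangles have total perimeter $O(\lambda)$. Each level thus costs $O(n)$.

After $O(\log\log n)$ levels we reach $m_j=2^q$, and the rest of the domain lies within distance $O(1)$ of $\partial D_j$. The number of triangles is $O(\sum_jm_j)=O(n)$. ∎

**Theorem 5.1.** *Let $\Omega$ be a Lipschitz domain.*

1. *If $\Omega\subset\mathbb R^d$ is not balanced, then $\rho(F_n)\asymp n^{d-1}\log n$.*
2. *If $\Omega\subset\mathbb R^2$ is convex and curved, then $\rho_c(F_n)\asymp n\log\log n$. If it is also centrally symmetric, then $\rho(F_n)\asymp n\log\log n$.*
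3. *If $\Omega$ is a polygon, then $\rho_c(F_n)=O(n)$. If the polygon is balanced, then $\rho(F_n)\asymp n$.*

*Proof.* The lower bounds in 1 and 2 are Theorems 3.1 and 4.1.

For the upper bound in 1, partition $F_n$ into maximal dyadic cubes of lattice points. Those of side $2^k$ lie within $O(2^k)$ of the boundary, so there are $O((n/2^k)^{d-1})$ of them. Circulants on each cube cost rank $O(n^{d-1})$ per scale, and there are $O(\log n)$ scales.

For 2, sum the bounds of Lemma 5.1 over the triangles of Lemma 5.2, pairing opposite triangles in the symmetric case. Lemma 1.1 handles the $O(n\log\log n)$ nodes outside the open triangles. A fixed triangulation gives the first claim of 3.

By the theorem of Hadwiger and Glur [6], a balanced polygon can be cut into finitely many polygons whose translates form a square. After scaling by $n$, rounding these translations affects $O(n)$ nodes. Hence $\rho(F_n)=O(n)$. Conversely, the diagonal matrix $S_1^*S_1-S_1S_1^*$ has at least $cn$ nonzero entries, and its rank is at most $4\rho(F_n)$. ∎

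## 6. Well-Conditioned Transforms

The arguments above use exact ranks and exact orthogonality. We now remove both requirements, at the price of a smaller power of the logarithms.

In this section $\Omega\subset\mathbb R^2$ is convex and $F=F_n$. Let $W$ be invertible, let $\Delta_1,\Delta_2$ be arbitrary complex diagonal matrices, and set
$$\kappa=\|W\|\|W^{-1}\|,\qquad r=\max_j\|S_j-W\Delta_jW^{-1}\|_1,\qquad\Lambda=C_\Omega\,\kappa^3(1+r/n),$$
where $C_\Omega$ is a sufficiently large constant. Normalize $\|W^{-1}\|=1$. We write $O^*(x)$ for a quantity bounded by $\Lambda^Cx$, with $C$ an absolute constant.

### 6.1 Localization Between Two Scales

Let $U_j$ be the diagonal unitary matrix of the phases of $\Delta_j$, taking phase $1$ at zero entries. Redefine
$$J_p=V^p\iota WU^{-p},\qquad J_p'=U^pW^{-1}\iota^*V^{-p}.$$
These operators have norm at most $\Lambda$. They satisfy $J_p'J_p=I$ and $J_pJ_p'=1_{F+p}$, where functions act by multiplication.

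**Lemma 6.1.** *Both $\|J_p-J_{p'}\|_1$ and $\|J'_p-J'_{p'}\|_1$ are at most $\Lambda n\,|p-p'|_1$.*

*Proof.* Closing each grid line cyclically gives a permutation matrix $P$ with $\|S_j-P\|_1=O(n)$. Put $D=W\Delta_jW^{-1}-P$. If $v$ is a column of $W$ with eigenvalue $z$, then $\|v\|\ge1$ and
$$(|z|^2-1)\|v\|^2=\Re\langle Dv,zv+Pv\rangle.$$
Hence $\big||z|-1\big|\le|\langle Dv,v\rangle|+|\langle P^*Dv,v\rangle|$. Summing over the columns gives $\|\Delta_j-U_j\|_1\le2\kappa^2\|D\|_1$.

Also, $V^{e_j}\iota-\iota S_j$ and $\iota^*V^{e_j}-S_j\iota^*$ have trace norm $O(n)$. This proves the claim for $p=e_j$, $p'=0$. Translation and the triangle inequality give the general case. ∎

Write $|A|=(A^*A)^{1/2}$, and define
$$\mathsf g=\big(|J_{e_2}-J_0|+|(J'_{e_2}-J'_0)^*|\big)^{1/2},\qquad G(t)=[\,\mathsf g,\ U_2\mathsf g,\ \dots,\ U_2^{t-1}\mathsf g\,].$$
Polar decomposition gives factorizations
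$$J_{e_2}-J_0=y\,\mathsf g,\qquad J'_{e_2}-J'_0=\mathsf g\,y',\qquad\|y\|_2^2,\ \|y'\|_2^2\le\Lambda n.\tag{7}$$

Fix $0<\delta<1$, put $\tau=\delta^3$, and let
$$\Psi(t)=\frac1t\min_{\|B\|\le\tau}\|G(t)-B\|_2^2 .$$
Then $0\le\Psi\le2\Lambda n$.

Take $L=ms$ and $w=Le_2$ as in Section 4.1. Call an operator *negligible* if it is the sum of one of rank $O^*(\delta nL)$ and one of norm $O^*(\delta)$. None of the implicit exponents below depends on $\delta$.

**Lemma 6.2.** *Suppose that $\Psi(L)-\Psi(s)\le\tau^8n$. For any $\chi_0,\dots,\chi_{m-1}$ of modulus at most one, there is a contraction $Z$ for which*
$$J_wZJ_w'-J_0ZJ_0'-\sum_{j=0}^{m-1}\chi_j\big(1_{F+(j+1)se_2}-1_{F+jse_2}\big)\tag{8}$$
*is negligible.*

*Proof.* Write $J_{(j)}=J_{jse_2}$, and likewise $J'_{(j)}$. Split $G=G(L)$ into the blocks $G_j=U_2^{js}G(s)$. By (7),
$$J_{(j+1)}-J_{(j)}=Y_jG_j^*,\qquad J'_{(j+1)}-J'_{(j)}=G_jY_j'.$$
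The block row $Y=[Y_j]$, the block column $Y'=[Y_j']$ and $G$ all have Frobenius norm $O^*(\sqrt{nL})$.

*Step 1: construction of $Z$.* Let $B=[B_j]$ be the minimizer defining $\Psi(L)$. Let $B_j^0$ be the minimizer for the single block $G_j$, obtained by truncating its singular values at $\tau$, and put $B^0=[B_j^0]$. Since $B_j^0$ is a projection onto a convex set containing $B_j$,
$$\|G_j-B_j\|_2^2\ge s\Psi(s)+\|B_j-B_j^0\|_2^2.$$
Summing over $j$ gives $\|B-B^0\|_2\le\tau^4\sqrt{nL}$. Define
$$\chi=\bigoplus_j\chi_jI,\qquad Z=\tau^{-2}B\chi B^*,\qquad Z_j=Z-\chi_jI.$$
Then $\|Z\|\le1$.

*Step 2: large singular values.* Let $\Pi_j$ project onto the right singular vectors of $G_j$ with singular values greater than $\tau$. Put $\Pi=\bigoplus_j\Pi_j$. The matrix $u_j=\tau^{-1}B_j^0\Pi_j$ is a partial isometry.

The matrix $\Theta=I-\tau^{-2}B^*B$ lies between $0$ and $I$, and $\|B\Pi\|_2\le\|B^0\Pi\|_2\le\|G\|_2$. Therefore
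$$\|\Theta\Pi\|_2^2\le\operatorname{tr}(\Pi\Theta\Pi)=\tau^{-2}\big(\|B^0\Pi\|_2^2-\|B\Pi\|_2^2\big)=O^*(\tau^2nL).$$
Since $ZB-B\chi=-B\chi\Theta$, the block row $[Z_ju_j]=\tau^{-1}(ZB^0-B^0\chi)\Pi$ has Frobenius norm $O^*(\tau\sqrt{nL})$.

*Step 3: summation.* By telescoping, (8) equals
$$\sum_jJ_{(j)}Z_jG_jY_j'+\sum_jY_jG_j^*Z_jJ'_{(j+1)}.\tag{9}$$
In the first sum, substitute
$$G_j=u_ju_j^*G_j+(B_j^0-B_j)(I-\Pi_j)+B_j(I-\Pi_j).$$
For the last of these three terms, use $J_{(j)}=J_0+\sum_{i<j}Y_iG_i^*$ and put $E=(ZB-B\chi)(I-\Pi)$, so that $\|E\|\le2\tau$. The first sum becomes
$$[J_{(j)}Z_ju_j]\Big(\bigoplus_ju_j^*G_j\Big)Y'+[J_{(j)}Z_j(B_j^0-B_j)(I-\Pi_j)]\,Y'+J_0EY'+Y\,\mathcal T(G^*E)\,Y'.$$
Here $\mathcal T$ keeps the blocks $(i,j)$ with $i<j$, so it does not increase the Frobenius norm.

Regard $J_0EY'$ as a single factor. Each of the four terms is then a product of at most three factors of Frobenius norm $O^*(\sqrt{nL})$, one of which has Frobenius norm $O^*(\tau\sqrt{nL})$.

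Removing the $\lfloor\delta nL\rfloor$ largest singular values of a factor $A$ leaves norm at most $\|A\|_2/\sqrt{\delta nL}$. Up to rank $3\delta nL$, each term therefore has norm $O^*(\tau\delta^{-3/2})=O^*(\delta)$.

The adjoint of the second sum in (9) has the same form, with $\overline{\chi_j}$ in place of $\chi_j$ and $i\le j$ in place of $i<j$. It is negligible for the same reasons. ∎

### 6.2 Comparison of the Two Layers

Fix $\omega\in\mathbb R$. Let $\varphi(x)=e^{\mathrm i\omega sj(x)}$ on $X^-\cup X^+$, and $\varphi=1$ elsewhere. Define
$$\varphi_1(x)=\varphi(x-\ell e_1)\overline{\varphi(x)},\qquad\varphi_2(x)=\varphi(x)^2\,\overline{\varphi(x-\ell e_1)\varphi(x+\ell e_1)}.$$
By (3), their phases measure the slope and the curvature of the boundary.

**Lemma 6.3.** *If $L\le\delta n$, $\ell\le\delta^2L$ and $\Psi(L)-\Psi(s)\le\tau^8n$, then*
$$\Big|\sum_{X^-}\varphi_i-\sum_{X^+}\varphi_i\Big|=O^*(\delta nL),\qquad i=1,2.$$

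*Proof.* For a matrix $Z$ and a function $\psi$ on $\mathbb Z^2$, put
$$\mathcal D(Z,\psi)=\big(J_wZJ_w'+\psi1_{X^-}\big)-\big(J_0ZJ_0'+\psi1_{X^+}\big).$$
Call $\psi$ *admissible* if $|\psi|\le1$ and $\mathcal D(Z,\psi)$ is negligible for some contraction $Z$. Lemma 6.2 shows that $\varphi$ and $\overline\varphi$ are admissible, since only $O(L^2)=O(\delta nL)$ points have no type.

Each bracket in $\mathcal D$ is multiplicative in the pair $(Z,\psi)$. Hence a product of a bounded number of admissible functions is admissible.

For $v=\pm\ell e_1$, the operators $V^v\mathcal D(Z,\psi)V^{-v}$ and $\mathcal D(U^vZU^{-v},\psi(\cdot-v))$ differ by $O^*(n\ell)=O^*(\delta^2nL)$ in trace norm, by Lemma 6.1. Such a difference is negligible. Thus $\varphi_1$ and $\varphi_2$ are admissible.

Now let $T=J_w'J_0$ and $T'=J_0'J_w$. Direct computation gives
$$I-T'T=J_0'1_{X^-}J_0,\qquad I-TT'=J_w'1_{X^+}J_w,\qquad J_w'\mathcal DJ_0=ZT-TZ.$$
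Since $\operatorname{tr}Z(TT'-T'T)=\operatorname{tr}\big((ZT-TZ)(T'-I)\big)$, it follows that
$$\sum_{X^-}\psi-\sum_{X^+}\psi=\operatorname{tr}(\mathcal D\Gamma),\qquad\Gamma=1_{X^-\cup X^+}+J_0(T'-I)J_w'.$$
Here $\|\mathcal D\|$ and $\|\Gamma\|$ are $O^*(1)$. Also $\|\Gamma\|_1=O^*(nL)$, because $T'-I=J_0'(J_w-J_0)$. If $\mathcal D$ is negligible, the trace is therefore $O^*(\delta nL)$. ∎

**Theorem 6.1.** *There is an absolute constant $\gamma>0$ with the following property. Let $\Omega\subset\mathbb R^2$ be convex, and either curved or not centrally symmetric. Put $\lambda_n=\log n$ if it is not centrally symmetric, and $\lambda_n=\log\log n$ otherwise. For every invertible $W$ with condition number $\kappa$ and all diagonal $\Delta_1,\Delta_2$,*
$$\kappa^3\Big(1+\frac1n\max_j\|S_j-W\Delta_jW^{-1}\|_1\Big)\ge c\,\lambda_n^\gamma .$$

*Proof.* Let $\alpha_0,\beta_0$ be the lower and upper boundary functions of $\Omega$, defined on $(u_0,u_1)$. Take $i=1$ if $\Omega$ is not centrally symmetric, and $i=2$ otherwise. The derivatives $\alpha_0^{(i)}$ and $\beta_0^{(i)}$ exist almost everywhere, and we claim that they have different distributions.

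For $i=1$, equality of the distributions and monotonicity would give $\beta_0'(u)=\alpha_0'(u_0+u_1-u)$ almost everywhere. This implies central symmetry. For $i=2$, we have $\alpha_0''\ge0\ge\beta_0''$, and one inequality is strict on an interval. We may thus fix $\xi\in\mathbb R$ with
$$z:=\int_{u_0}^{u_1}\big(e^{\mathrm i\xi\alpha_0^{(i)}(u)}-e^{\mathrm i\xi\beta_0^{(i)}(u)}\big)\,du\ne0.$$

Take $\omega=\xi/\ell$ if $i=1$, and $\omega=\xi n/\ell^2$ if $i=2$. As $L/n$, $\ell/L$ and $|\omega|s$ tend to zero,
$$\frac1{nL}\Big(\sum_{X^-}\varphi_i-\sum_{X^+}\varphi_i\Big)\longrightarrow z.\tag{10}$$
To see this, discard the $o(nL)$ irregular points. By (3), the phase of $\varphi_i$ is, up to $O(|\omega|s)$, equal to $\xi$ times an $i$-th difference quotient of $\alpha_0$ or $\beta_0$ with step $\ell/n$. Each layer has at most $L$ points per column. Over a compact subinterval of $(u_0,u_1)$ it eventually has exactly $L$, and the difference quotient varies by $O(|\omega|)$ between adjacent columns. The sums can therefore be replaced by integrals, and dominated convergence gives (10).

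Choose $\delta=\Lambda^{-C_0}$, with an absolute $C_0\ge1$ for which the bound in Lemma 6.3 is at most $nL/\Lambda$. If $C_\Omega$ is large enough, that bound contradicts (10) whenever
$$L\le\delta n,\qquad\ell\le\delta^2L,\qquad|\omega|s\le2|\xi|\delta^2.$$
Every such triple of scales must then satisfy $\Psi(L)-\Psi(s)>\delta^{24}n$. Since $0\le\Psi\le2\Lambda n$, a chain of such intervals $[s,L]$ placed end to end has at most $2\Lambda\delta^{-24}$ members.

For $i=1$, use $(s,\ell,L)=(Q^{2k},Q^{2k+1},Q^{2k+2})$ with $Q=\lceil\delta^{-2}\rceil$ and $L\le\delta n$. This chain has at least $\log(\delta n)/(2\log Q)-1$ members.

For $i=2$, use the scales (6) with $\vartheta_k\le\delta^2$. This chain has at least $\log_5q-\log_5\log_2\delta^{-2}-2$ members.

In both cases $\lambda_n\le\Lambda^C$ with $C$ absolute, which is the assertion. ∎

The a.c.s. distance used in [1] is built from the quantity $p(A)=\min_{0\le k\le N}\{k/N+\sigma_{k+1}(A)\}$, where $A$ has size $N$ and $\sigma_{N+1}=0$.

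**Corollary 6.1.** *Under the hypotheses of Theorem 6.1,*
$$\kappa^5\Big(1+n\max_jp(S_j-W\Delta_jW^{-1})\Big)\ge c\,\lambda_n^\gamma.$$
*In particular, transforms of bounded condition number attain neither rank $O(n)$ nor $p=O(1/n)$.*

*Proof.* Let $A=S_j-W\Delta_jW^{-1}$, $p=p(A)\le1$ and $N=|F_n|\asymp n^2$. There is $k\le pN$ with $\sigma_{k+1}(A)\le p$. Hence at most $k$ entries of $\Delta_j$ exceed $2\kappa$ in modulus.

Setting these entries to zero produces an error $A'$ with $\|A'\|\le3\kappa^2$ and at most $2k$ singular values greater than $p$. Thus $\|A'\|_1\le7\kappa^2pN$, and Theorem 6.1 applies. The rank statement follows from $p(A)\le\operatorname{rk}(A)/N$. ∎

**Remark 6.1.** Some restriction on $\kappa$ is necessary. The vectors $(e^{\mathrm i\theta\cdot x})_{x\in F_n}$ span $\mathbb C^{F_n}$, and they satisfy the eigenvalue equations for all $S_j$ outside $\partial F_n$. Any basis chosen among them gives corrections of rank $O(n)$; compare the interpolation argument in [5]. On the domains of Theorem 6.1, Corollary 6.1 shows that every such basis has condition number at least $c\lambda_n^{\gamma/5}$. This special case is a quantitative discrete counterpart of the results of [12, 13] for discs and triangles.

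## 7. Application to the Shortley–Weller Scheme

Consider $-\sum_ja_j\partial_j^2+\sum_jb_j\partial_j$ with constant coefficients and Dirichlet conditions. Let $A_n$ be its Shortley–Weller matrix, as in [1]. Outside the $O(n^{d-1})$ rows whose stencil meets the boundary, $n^{-2}A_n$ agrees with
$$\sum_j\Big(2a_j(I-\Re S_j)+\frac{b_j}{2n}(S_j^*-S_j)\Big).$$

**Corollary 7.1.** *Consider the least rank of corrections that make the following Shortley–Weller matrices diagonalizable by one unitary matrix.*

1. *For the operators $-\Delta$, $-\Delta-\partial_j^2$ and $-\Delta+\partial_j$, $1\le j\le d$, on an unbalanced Lipschitz domain, it has order $n^{d-1}\log n$.*
2. *For the two operators $-\Delta$ and $-\Delta-\partial_1^2$ on a curved convex planar domain, it has order $n\log\log n$.*

*Proof.* Up to boundary rows, the first family and $I$ have the same linear span as $I$ and the matrices $S_j,S_j^*$. The second family and $I$ have the same span as $I,\Re S_1,\Re S_2$. Taking linear combinations of a fixed number of matrices changes $\rho$ by at most a constant factor. Theorem 5.1 gives both claims. ∎

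The obstruction is also visible in a single five-point matrix. The reduced Toeplitz matrix with symbol $\cos\theta_1+\mathrm i\cos\theta_2$ is normal on a square. On a disc, its commutator with its adjoint has rank $O(n)$. Taking real and imaginary parts in Theorem 5.1 shows that its rank distance from the normal matrices has order $n\log\log n$.

## 8. Future Work

The logarithmic orders in Theorem 5.1 are sharp, whereas the exponent $\gamma$ obtained in Section 6 is small. We do not know the optimal order in trace norm, or for non-unitary transforms of bounded condition number. Nor have we determined the optimal number of singular values of the error that exceed a tolerance independent of $n$. The curvature results have been proved only for convex planar domains, and a classification of all balanced domains remains open.
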